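# THE EXACT EXPONENTS OF CONICAL OPENNESS AND REGULARITY IN SEMIDEFINITE AND HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a linear operator between Euclidean spaces, and let $K$ be a closed convex cone whose polar is the hyperbolicity cone of a polynomial of degree $r$. The positive semidefinite $r\times r$ matrices are an example. We prove that either $T$ is open relative to $K$, or $T(K)$ is not closed and the images of the vectors of $K$ of norm at most $R$ approximate the unit ball of $\operatorname{cl}T(K)$ with an error of exact order $R^{-\gamma/(1-\gamma)}$. Here $\gamma$ is the best Hölder exponent in the error bound for the polar system. For every $r$, we determine all possible values of $\gamma$. They are described by a midpoint condition, and they are the same for hyperbolic polynomials of degree $r$ as for linear matrix inequalities of size $r$. For $r=4$ they are $1,\frac12,\frac38,\frac13,\frac14,\frac16,\frac18$. In particular, Sturm's exponent $2^{1-r}$ is valid on bounded sets for every feasible hyperbolic system. We also show that, for $r\ge2$, the central path of a strictly feasible hyperbolic program with a nonempty bounded solution set is analytic at $\mu=0$ in $\mu^{1/q}$ for some $q\le 2^{r-2}$. This bound is sharp.

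**AMS subject classifications.** Primary 90C25; Secondary 90C22, 90C31, 52A20, 14P10.

**Key words.** Central path, error bound, Hölder regularity, hyperbolic polynomial, linear matrix inequality, mediated set, open mapping theorem.

## 1. Introduction.

Our standing assumptions are that

$$X \text{ and } Y \text{ are Euclidean spaces and } T:X\to Y \text{ is linear,}$$

and that $K$ is a closed convex cone in $X$ for which

$$\Lambda:=K^\ominus \text{ is the hyperbolicity cone of a polynomial } p \text{ of degree } r\ge1 .$$

Hyperbolicity cones are recalled in Section 3. The main example is $K=\mathbf S^r_+$, the cone of positive semidefinite matrices. Polyhedral cones and products of second-order cones also qualify.

Bauschke and Borwein [4] call $T$ *open relative to* $K$ if $\delta B_Y\cap T(K)\subseteq T(B_X\cap K)$ for some $\delta>0$. They showed that this forces $T(K)$ to be closed, and that it is dual to a Lipschitz error bound. But closedness can fail already for $\mathbf S^2_+$. We ask what remains of the open mapping theorem for an arbitrary $T$, that is, how fast

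$$\omega(R):=\max\{d(y,T(RB_X\cap K)) : y\in B_Y\cap \operatorname{cl}T(K)\}$$

decays as $R\to\infty$. With $M:=\operatorname{ran}T^*$, the dual problem is to find the largest $\gamma\le 1$ for which there is $\kappa>0$ with

$$d(x,M\cap\Lambda)\le\kappa\, d(x,\Lambda)^\gamma,\qquad\forall x\in M\cap B_X. \tag{1.1}$$

For $\mathbf S^r_+$, Sturm [19] proved (1.1) with exponent $2^{-d}$, where $d\le r-1$ is the singularity degree, and showed that $2^{1-r}$ can be optimal; see also [18]. Lourenço [12] extended this to symmetric cones. These results bound the best exponent but do not say which values it takes.

Less is known for hyperbolicity cones. Lourenço, Roshchina and Saunderson [13] proved a Lipschitz bound on the span of each face. For arbitrary $M$, the only general exponents we know of come from effective Łojasiewicz inequalities such as [3], and they deteriorate with both the degree and the dimension. One cannot simply appeal to Sturm's theorem: the recent preprint [14], which we do not use, constructs a hyperbolicity cone that is not spectrahedral.

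Call a finite set $\Sigma\subseteq(0,1)$ *$r$-mediated* if there is a set $A\subseteq\Sigma\cup\{0,1\}$ with at most $r$ elements such that each element of $\Sigma$ is the midpoint of two distinct elements of $A$. Put

$$\Gamma_r:=\{\min(\Sigma\cup\{1\}):\Sigma \text{ is } r\text{-mediated}\}.$$

We prove the following.

- **R1** The set of $t$-approximate solutions of $x\in M\cap\Lambda$ in the unit ball is, after symmetrization, comparable to an ellipsoid with fixed axes and semiaxes $t^\alpha$. We call the set of exponents $\alpha\in(0,1)$ the *spectrum* (Theorem 2.1).
- **R2** The spectrum is $r$-mediated (Theorem 4.1). Every $r$-mediated set is the spectrum of a subspace with respect to $\mathbf S^r_+$ (Theorem 4.2).
- **R3** The best exponents in (1.1) for degree $r$ are exactly the elements of $\Gamma_r$. Each is rational with denominator at most $2^{r-1}$, and none lies in $(\frac12,1)$. The same holds on bounded sets for feasible affine systems (Theorem 5.1, Corollary 5.1).
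- **R4** If $\gamma=1$, then $T$ is open relative to $K$. Otherwise $T(K)$ is not closed and $\omega(R)\asymp R^{-\gamma/(1-\gamma)}$ (Theorem 5.2).
- **R5** For $r\geq2$, the central path of a strictly feasible hyperbolic program with a nonempty bounded solution set is analytic in $\mu^{1/q}$ for some $q\le2^{r-2}$. The bound is attained (Theorem 6.1, Example 6.1).

To our knowledge, **R2**, the list in **R3**, and the bound in **R5** are new even for linear matrix inequalities. The main tool is a substitute for the block decomposition of a matrix that is valid for hyperbolic polynomials (Theorem 3.1).

Midpoint conditions have appeared in related settings. Mediated sets were introduced by Reznick [17] for sums of squares, and they govern second-order cone representations of geometric means [20]. Similar relations between exponents occur for tropical spectrahedra [1] and for the large solutions of semidefinite programs studied by Pataki and Touzov [16].

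As for notation, $B_X$ is the closed unit ball, $S^\ominus$ is the negative polar cone of $S$, and $d(\cdot,S)$ is the distance to $S$. Matrices carry the Frobenius norm. We write $\partial_u$ for the derivative in direction $u$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants in the limit considered. Constants may depend on all the data.

## 2. Basic properties.

**The spectrum.** A *grading* of $X$ is a direct sum decomposition $X=\bigoplus_{\alpha\in\mathbf R}X_\alpha$. Vectors in $X_\alpha$ are *homogeneous of weight* $\alpha$. We write $x_\alpha$ for the components of $x$ and set

$$D_tx:=\sum_\alpha t^\alpha x_\alpha\qquad(t>0).$$

Let $M$ be any subspace of $X$ and $C:=M\cap\Lambda$. For $0<t\le1$, define

$$S(t):=\{x\in\Lambda\cap B_X: d(x,M)\le t\},\qquad B(t):=S(t)-S(t).$$

In this section we use only that $\Lambda$ is a closed convex semialgebraic cone with nonempty interior.

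FACT 2.1 (see [6]). *A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic function on $(0,1]$ is given, near $0$, by a convergent Puiseux series.*

**Theorem 2.1.** *There is a unique orthogonal grading of $X$ such that, for some $c\ge1$,*

$$c^{-1}D_tB_X\subseteq B(t)\subseteq c\,D_tB_X,\qquad\forall t\in(0,1]. \tag{2.1}$$

*Its weights are rational numbers in $[0,1]$. Moreover, $X_0=\operatorname{span}C$, and $X_\alpha\subseteq M$ for $\alpha<1$.*

*Proof.* The sets $B(t)$ are compact, convex and symmetric, and they increase with $t$. Since $t(\Lambda\cap B_X)\subseteq S(t)$, there is $\rho>0$ with

$$\rho tB_X\subseteq B(t)\subseteq2B_X. \tag{2.2}$$

So only small $t$ matter in (2.1). Let $\|\cdot\|_t$ be the norm with unit ball $B(t)$. By Fact 2.1 and (2.2), every $h\ne0$ satisfies $\|h\|_t\asymp t^{-\alpha(h)}$ as $t\downarrow0$, with $\alpha(h)\in\mathbf Q\cap[0,1]$. The subspaces

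$$V_\beta:=\{h:\|h\|_t=O(t^{-\beta})\}$$

increase with $\beta$, so $\alpha(h)$ takes finitely many values. Taking successive orthogonal complements gives a grading with $V_\beta=\bigoplus_{\alpha\le\beta}X_\alpha$. Any grading satisfying (2.1) has this property, which proves uniqueness. The first inclusion in (2.1) follows by considering a basis of homogeneous vectors.

For the second inclusion, choose a semialgebraic curve $h(t)\in B(t)$ that maximizes $\|D_t^{-1}h\|$ over $B(t)$. The curve is bounded, so

$$h(t)=\sum_{\beta\in I}t^\beta h^\beta+O(t)$$

with a finite set $I\subseteq[0,1)$ and vectors $h^\beta\in X$.

Claim: $h^\beta\in V_\beta$ for every $\beta\in I$.

Fix $\theta\in(0,1]$. Then $h(\theta t)\in B(t)$, and by (2.2) the remainder has bounded $\|\cdot\|_t$-norm. Hence

$$\Big\|\sum_{\beta\in I}\theta^\beta t^\beta h^\beta\Big\|_t=O(1).$$

Take $\theta=2^{-j}$ for $0\le j<|I|$ and invert the Vandermonde matrix $(2^{-j\beta})$. This gives $\|t^\beta h^\beta\|_t=O(1)$, which is the Claim.

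The Claim and $\|D_t^{-1}\|\le1/t$ show that $D_t^{-1}h(t)$ is bounded. This proves (2.1).

By compactness, $\bigcap_tB(t)=(C\cap B_X)-(C\cap B_X)$. Also $\bigcap_tD_tB_X=X_0\cap B_X$. Hence $X_0=\operatorname{span}C$. Finally, for $h\in X_\alpha$, (2.1) gives $t^\alpha d(h,M)=O(t)$. So $h\in M$ if $\alpha<1$. $\square$

DEFINITION 2.1. The *spectrum* and the *exponent* of the pair $(\Lambda,M)$ are

$$\Sigma(\Lambda,M):=\{\alpha\in(0,1):X_\alpha\ne\{0\}\},\qquad\gamma(\Lambda,M):=\min(\Sigma(\Lambda,M)\cup\{1\}).$$

The last assertion of Theorem 2.1 shows that $D_tM=M$ and that

$$|\Sigma(\Lambda,M)|\le\dim M-\dim\operatorname{span}C. \tag{2.3}$$

**Mediated sets.** We refer to the set $A$ in the definition of an $r$-mediated set as a *base*. The empty set is $r$-mediated, so $1\in\Gamma_r$.

**Proposition 2.1.** *Let $\Sigma\ne\emptyset$ be $r$-mediated with base $A$. Then:*

(i) *$0,1\in A$, and the elements of $A$ are rational with a common denominator at most $2^{r-2}$.*

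(ii) *The elements of $\Sigma$ have a common denominator at most $2^{\min\{r-1,|\Sigma|\}}$.*

(iii) *$2\min\Sigma\in A$. In particular, $\min\Sigma\le\frac12$.*

*Proof.* (i): The set $A$ has at least two elements. Its extreme elements are not midpoints of distinct elements of $A$, so they are $0$ and $1$.

Let $k:=|A|-2$. For each $a\in A\cap(0,1)$ choose a relation $2a=a^-+a^+$ with $a^-<a^+$ in $A$. These relations form an integer linear system with a $k\times k$ matrix $2(I-P)$. Here $P$ is the transition matrix of the random walk that moves from $a$ to $a^-$ or $a^+$ with equal probability and is killed at $0$ and $1$. Moving down repeatedly leads to $0$, so $P$ has spectral radius less than $1$. Therefore

$$\det(I-P)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}P^j}{j}\Big)\in(0,1].$$

By Cramer's rule, the positive integer $\det(2(I-P))\le2^k$ is a common denominator.

(ii): Since $2\Sigma\subseteq A+A$, part (i) gives the bound $2^{r-1}$. Applying (i) to the base $\Sigma\cup\{0,1\}$, with $|\Sigma|+2$ in place of $r$, gives the bound $2^{|\Sigma|}$.

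(iii): The only element of $A$ below $\min\Sigma$ is $0$. $\square$

EXAMPLE 2.1. The bases of nonempty sets with $r\le4$ are

$$\{0,1\},\quad\{0,\tfrac12,1\},\quad\{0,\tfrac14,\tfrac12,1\},\quad\{0,\tfrac13,\tfrac23,1\},\quad\{0,\tfrac12,\tfrac34,1\}.$$

A base $A$ contributes those numbers $a/2$, with $0\neq a\in A$, that do not exceed its least positive element. Thus $\Gamma_1=\{1\}$ and

$$\Gamma_2=\{1,\tfrac12\},\qquad\Gamma_3=\{1,\tfrac12,\tfrac14\},\qquad\Gamma_4=\{1,\tfrac12,\tfrac38,\tfrac13,\tfrac14,\tfrac16,\tfrac18\}.$$

The set $\{2^{-1},\dots,2^{1-r}\}$ is $r$-mediated, so $\min\Gamma_r=2^{1-r}$. If $0<j/q\le\frac12$, then $\{j/q,(j+1)/q,\dots,(q-1)/q\}$ is $(q+1)$-mediated. Hence

$$\bigcup_r\Gamma_r=\{1\}\cup\big(\mathbf Q\cap(0,\tfrac12]\big).$$

## 3. Hyperbolic polynomials and gradings.

DEFINITION 3.1. A homogeneous polynomial $p$ on $X$ is *hyperbolic with respect to* $e$ if $p(e)>0$ and, for every $x$, the polynomial $s\mapsto p(se-x)$ has only real zeros. These zeros are the *eigenvalues* of $x$. The *hyperbolicity cone* $\Lambda(p)$ consists of the vectors without negative eigenvalues.

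In this section $p$ is any hyperbolic polynomial. We allow degree $0$, in which case $\Lambda(p)=X$.

FACT 3.1 (Gårding [7]; see also [8]).

(i) *$\Lambda(p)$ is a closed convex cone. Its interior consists of the vectors whose eigenvalues are all positive, and it is the connected component of $\{p\ne0\}$ that contains $e$.*

(ii) *$p$ is hyperbolic, with the same cone, with respect to every $y\in\operatorname{int}\Lambda(p)$.*

(iii) *$\Lambda(p)\cap-\Lambda(p)=\{u:\partial_up=0\}$.*

(iv) *If $u\in\Lambda(p)$ and $\partial_up\ne0$, then $\partial_up$ is hyperbolic with respect to $e$, and $\Lambda(p)\subseteq\Lambda(\partial_up)$.*

Item (iv) is usually stated for interior $u$, and the boundary case follows. Indeed, for $y\in\operatorname{int}\Lambda(p)$, the quotient $\partial_up(y)/p(y)$ is the sum of the eigenvalues of $u$ with respect to $y$. It is positive by (iii). Now let $\varepsilon\downarrow0$ in $\partial_{u+\varepsilon e}p$.

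The next result is the solution of the Lax conjecture, due to Helton and Vinnikov [10] and Lewis, Parrilo and Ramana [11].

FACT 3.2. *Let $p$ have degree $r$, and let $y\in\operatorname{int}\Lambda(p)$ and $u,h\in X$. There are real symmetric $r\times r$ matrices $U,H$ with*

$$p(\zeta u+\eta h+sy)=p(y)\det(\zeta U+\eta H+sI),\qquad\forall\zeta,\eta,s\in\mathbf R.$$

*In particular, $\zeta u+\eta h\in\Lambda(p)$ if and only if $\zeta U+\eta H\succeq0$.*

For the rest of the section, $X$ is graded and

$$p \text{ is } isobaric:\quad p\circ D_t=t^\tau p\ \text{ for some } \tau \text{ and all } t>0 .$$

We call $\tau$ the weight of $p$. Fact 3.1(i) and continuity in $t$ give $D_t\Lambda(p)=\Lambda(p)$. If $u\in X_a$, then $\partial_up$ is isobaric of weight $\tau-a$.

The model is the determinant, with the entry $(i,j)$ given the weight $(a_i+a_j)/2$. If $\alpha$ is not the midpoint of two different values $a_i$, then the $\alpha$-component of a semidefinite matrix is a diagonal block, and so is semidefinite. We now recover the numbers $a_i$ and this conclusion for an arbitrary $p$.

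**Lemma 3.1.** *Let $\deg p\ge1$, and let $a$ be the least weight with $X_a\not\subseteq\Lambda(p)\cap-\Lambda(p)$. Then $x_\alpha\in\Lambda(p)$ whenever $x\in\Lambda(p)$ and $\alpha\le a$. Moreover, some $u\in X_a\cap\Lambda(p)$ satisfies $\partial_up\ne0$.*

*Proof.* The case $\alpha<a$ is clear. The vector $x':=x-\sum_{\alpha<a}x_\alpha$ lies in $\Lambda(p)$, and so does $x_a=\lim_{t\downarrow0}t^{-a}D_tx'$. Since $\Lambda(p)$ spans $X$, these vectors $x_a$ span $X_a$. By Fact 3.1(iii), one of them can serve as $u$. $\square$

DEFINITION 3.2. Let $r=\deg p$. A *chain* for $p$ is a sequence $u_1,\dots,u_r$ of homogeneous vectors such that, with $p^{(0)}:=p$,

$$u_k\in\Lambda(p^{(k-1)})\quad\text{and}\quad p^{(k)}:=\partial_{u_k}p^{(k-1)}\ne0\qquad(1\le k\le r).$$

All the $p^{(k)}$ are hyperbolic and isobaric. By Lemma 3.1, every partial chain can be completed. The next lemma is proved like the Jordan–Hölder theorem.

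**Lemma 3.2.** *All chains for $p$ have the same set of weights, denoted $A(p)$. Thus $|A(p)|\le\deg p$, and*

$$A(p)=\{a\}\cup A(\partial_up)\quad\text{whenever } u\in X_a\cap\Lambda(p) \text{ and } \partial_up\ne0. \tag{3.1}$$

*Proof.* We use induction on the degree, the case of degree $0$ being trivial. Let two chains begin with $u\in X_a$ and $v\in X_b$. We must show that $\{a\}\cup A(\partial_up)=\{b\}\cup A(\partial_vp)$.

If $\partial_u\partial_vp\ne0$, then Fact 3.1(iv) and the induction hypothesis show that both sets equal $\{a,b\}\cup A(\partial_u\partial_vp)$.

Otherwise, apply Fact 3.2 to $u,v,e$. We obtain nonzero matrices $U,V\succeq0$ with

$$0=\partial_u\partial_vp(e)/p(e)=\operatorname{tr}U\operatorname{tr}V-\operatorname{tr}UV.$$

Since $\operatorname{tr}UV\le\|U\|\|V\|\le\operatorname{tr}U\operatorname{tr}V$, equality holds in the Cauchy–Schwarz inequality. So $V=\lambda U$ with $\lambda>0$. All eigenvalues of $v-\lambda u$ then vanish, and hence $\partial_vp=\lambda\partial_up$. Comparing weights gives $a=b$, and the two sets agree. $\square$

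The following lemma is the source of all midpoints in this paper.

**Lemma 3.3.** *Let $u\in X_a\cap\Lambda(p)$, and let $n$ be the largest integer with $g:=\partial_u^np/n!\ne0$. Let $h\in X_\alpha$ with $\alpha\ne a$. If $h\in\Lambda(g)\setminus\Lambda(p)$, then $2\alpha-a\in A(p)$.*

*Proof.* Let $m$ be the largest integer with $\tilde g:=\partial_h^mg/m!\ne0$. By Fact 3.1(iv), the polynomials $g$ and $\tilde g$ are hyperbolic and are positive on $\operatorname{int}\Lambda(p)$. By (3.1), $A(\tilde g)\subseteq A(p)$. We shall extend $\tilde g$ by one new variable of weight $2\alpha-a$.

Fix $y\in\operatorname{int}\Lambda(p)$ and take $U,H$ from Fact 3.2. Then $U\succeq0$. Its rank is the degree of $\zeta\mapsto p(\zeta u+y)$, which is $n$. Let $U_1$ be the restriction of $U$ to its range, and let $H'$ be the compression of $H$ to $\ker U$. Comparing coefficients of $\zeta^n$ gives

$$g(\eta h+sy)=p(y)\det U_1\,\det(\eta H'+sI).$$

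Since $h\in\Lambda(g)$ and $\tilde g(y)>0$, the matrix $H'$ is positive semidefinite of rank $m$. So, in a suitable orthonormal basis,

$$U=\begin{pmatrix}U_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad H=\begin{pmatrix}H_{11}&H_{12}&H_{13}\\H_{21}&H_{22}&0\\H_{31}&0&0\end{pmatrix},$$

where $U_1\succ0$ and $H_{22}\succ0$ have sizes $n$ and $m$. Empty blocks are allowed. Note that $\tilde g(y)=p(y)\det U_1\det H_{22}$. Put

$$G_y:=H_{31}U_1^{-1}H_{13}\succeq0.$$

Claim 1: $G_y\ne0$.

Otherwise $H_{13}=0$, so $\zeta U+H\succeq0$ for large $\zeta$. Then $\zeta u+h\in\Lambda(p)$. Applying $t^{-\alpha}D_t$ gives $\zeta t^{a-\alpha}u+h\in\Lambda(p)$ for all $t>0$. As $a\ne\alpha$, it follows that $h\in\Lambda(p)$, contrary to the hypothesis.

Claim 2: For $\zeta\ne0$ and $s\in\mathbf R$,

$$\lim_{N\to\infty}N^{-2n-m}\,p(N^2\zeta u+Nh+sy)=\zeta^n\,\tilde g(y)\det(sI-\zeta^{-1}G_y).$$

Multiply $N^2\zeta U+NH+sI$ on both sides by $\operatorname{diag}(N^{-1}I,N^{-1/2}I,I)$. The result converges to

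$$\begin{pmatrix}\zeta U_1&0&H_{13}\\0&H_{22}&0\\H_{31}&0&sI\end{pmatrix}.$$

Taking a Schur complement proves Claim 2.

Now expand

$$p(\zeta u+\eta h+x)=\sum_{i,j}\zeta^i\eta^jP_{ij}(x).$$

With $r=\deg p$, each nonzero $P_{ij}$ has degree $r-i-j$ and weight $\tau-ia-j\alpha$. We have $P_{ij}=0$ for $i>n$. If $2i+j>2n+m$, then Claim 2 shows that $P_{ij}$ vanishes on $\operatorname{int}\Lambda(p)$, and hence identically. Define a polynomial on $X\times\mathbf R$ by

$$Q(x,\sigma):=\sum_{k=0}^n(-\sigma)^kP_{n-k,\,m+2k}(x).$$

It is homogeneous of degree $r-n-m$, and $Q(x,0)=\tilde g(x)$. It is isobaric once the vector $v:=(0,1)$ is given the weight $2\alpha-a$. For $\sigma\ne0$ and $\zeta:=-1/\sigma$,

$$Q(x,\sigma)=\lim_{N\to\infty}\zeta^{-n}N^{-2n-m}\,p(N^2\zeta u+Nh+x),\qquad\forall x\in X. \tag{3.2}$$

Claim 3: $Q$ is hyperbolic with respect to $(e,0)$, and $A(Q)=A(\tilde g)$.

The polynomial $s\mapsto Q(se-x,\sigma)$ has leading coefficient $\tilde g(e)>0$. For $\sigma\ne0$, it is by (3.2) a coefficientwise limit of polynomials of degree $r$ with only real zeros. By Hurwitz's theorem, its zeros are real. For $\sigma=0$, they are real because $\tilde g$ is hyperbolic. Next, $Q$ and $\tilde g$ have the same degree. Restriction to $X\times\{0\}$ commutes with derivatives along $X$ and preserves the eigenvalues of vectors of $X$. So every chain for $\tilde g$ is a chain for $Q$, and Claim 3 follows.

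By (3.2) and Claim 2, $Q(se,-1)=\tilde g(e)\det(sI-G_e)$. Hence the eigenvalues of $v$ are those of $G_e$. They are nonnegative and, by Claim 1, not all zero. Thus $v\in\Lambda(Q)$ and $\partial_vQ\ne0$. Now (3.1) gives

$$2\alpha-a\in A(Q)=A(\tilde g)\subseteq A(p).\qquad\square$$

**Theorem 3.1.** *Let $p$ be hyperbolic and isobaric. If $\alpha$ is not the midpoint of two distinct elements of $A(p)$, then $x_\alpha\in\Lambda(p)$ for every $x\in\Lambda(p)$.*

*Proof.* We use induction on the degree, the case of degree $0$ being trivial. Take $a$ and $u$ from Lemma 3.1. That lemma settles the case $\alpha\le a$, so let $\alpha>a$.

Define $g$ as in Lemma 3.3. Then $\deg g<\deg p$, $A(g)\subseteq A(p)$ and $x\in\Lambda(g)$. By induction, $x_\alpha\in\Lambda(g)$. If $x_\alpha\notin\Lambda(p)$, then (3.1) and Lemma 3.3 show that both $a$ and $2\alpha-a$ lie in $A(p)$. These numbers are distinct and have midpoint $\alpha$, a contradiction. $\square$

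## 4. The possible spectra.

We return to the standing assumptions and grade $X$ as in Theorem 2.1. The polynomial $p$ need not be isobaric. We therefore pass to a limit of the cones $D_t^{-1}\Lambda$, a kind of rescaling that goes back to Benzécri [5].

Let $\bar p\neq0$ be the isobaric part of $p$ of least weight $\tau$. It is homogeneous of degree $r$, and

$$p_t:=t^{-\tau}p\circ D_t\to\bar p\quad\text{as } t\downarrow0.$$

**Lemma 4.1.** *The polynomial $\bar p$ is hyperbolic. It has a hyperbolicity cone $\bar\Lambda$ such that, for some sequence $t_k\downarrow0$:*

(i) *If $x^k\to x\in\operatorname{int}\bar\Lambda$, then $D_{t_k}x^k\in\operatorname{int}\Lambda$ for large $k$.*

(ii) *If $v\in\bar\Lambda\cap M$ and $v_0=0$, then $v=0$.*

*Proof.* By (2.1), the compact convex sets $S_t:=D_t^{-1}S(t)$ satisfy

$$S_t\subseteq cB_X\quad\text{and}\quad S_t-S_t\supseteq c^{-1}B_X.$$

By Blaschke's selection theorem, $S_{t_k}$ converges to a compact convex set $S$ for some $t_k\downarrow0$. The second inclusion shows that $S$ has nonempty interior.

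Choose $\bar e\in\operatorname{int}S$ with $\bar p(\bar e)\ne0$. For large $k$ we have $\bar e\in\operatorname{int}S_{t_k}$. So $p_{t_k}$ is hyperbolic with respect to $\bar e$, with cone $D_{t_k}^{-1}\Lambda$. By continuity of zeros, $\bar p$ is hyperbolic with respect to $\bar e$. Let $\bar\Lambda$ be its cone.

(i): The eigenvalues of $x^k$ for $p_{t_k}$ converge to those of $x$ for $\bar p$, which are positive.

(ii): Fix $R>0$. By (i), $D_{t_k}(\bar e+Rv)\in\Lambda$ for large $k$. Moreover, $D_{t_k}\bar e\in S(t_k)$, $D_{t_k}v\in M$ and $D_{t_k}v\to0$. Hence

$$\tfrac12D_{t_k}(\bar e+Rv)\in S(t_k)\quad\text{for large } k.$$

This gives $\|\bar e+Rv\|\le2c$. Since $R$ is arbitrary, $v=0$. $\square$

**Theorem 4.1.** *If $\Lambda$ is the hyperbolicity cone of a polynomial of degree $r$, then $\Sigma(\Lambda,M)$ is $r$-mediated for every subspace $M$. The set $A(\bar p)$ is a base.*

*Proof.* The set $A(\bar p)$ has at most $r$ elements. They are weights of nonzero vectors, so they lie in $\Sigma(\Lambda,M)\cup\{0,1\}$.

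Let $\alpha\in\Sigma(\Lambda,M)$. Since $\bar\Lambda$ has nonempty interior, some $x\in\bar\Lambda$ has $x_\alpha\ne0$. We have $x_\alpha\in M$ because $\alpha<1$. As $\alpha>0$, Lemma 4.1(ii) shows that $x_\alpha\notin\bar\Lambda$. By Theorem 3.1, $\alpha$ is the midpoint of two distinct elements of $A(\bar p)$. $\square$

There is no other restriction on the spectrum.

**Theorem 4.2.** *For every $r$-mediated set $\Sigma$, there is a subspace $M$ of the symmetric $r\times r$ matrices with $\Sigma(\mathbf S^r_+,M)=\Sigma$.*

*Proof.* If $\Sigma=\emptyset$, take $M=\{0\}$. Otherwise $r\ge2$. List a base as $a_1=0,a_2,\dots,a_r$, repeating only the value $1$ if necessary. For each $\sigma\in\Sigma$, fix a pair $(i,j)$ with $a_i<a_j$ and $a_i+a_j=2\sigma$. In terms of the matrix units $E_{ij}$, put

$$F_0:=E_{11},\qquad F_\sigma:=E_{ij}+E_{ji}+\sum_{k:\,a_k=\sigma}E_{kk}.$$

These matrices have disjoint supports. Let $M$ be their span. Give $F_\sigma$ the weight $\sigma$ and $M^\perp$ the weight $1$. By the uniqueness in Theorem 2.1, it suffices to verify (2.1) for this grading. Choose $N>0$ such that

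$$\exp(-N(a_j-a_i)^2/4)\le1/(4r)\quad\text{for all the fixed pairs.} \tag{4.1}$$

Claim 1: $S(t)\subseteq O(1)D_tB_X$.

Let $Z\in S(t)$, and let $\sum_\sigma z_\sigma F_\sigma$ be its projection onto $M$. Corresponding entries of the two matrices differ by at most $t$. Put $\xi_k:=Z_{kk}+t$. If $a_k\in\{0,1\}$, then $\xi_k\le2t^{a_k}$. If $a_k\in\Sigma$ has the pair $(i,j)$, then

$$\xi_k\le|Z_{ij}|+3t\le4\sqrt{\xi_i\xi_j}.$$

In the latter case, (4.1) shows that the numbers $b_k:=\log(\xi_kt^{-a_k})+Na_k^2$ satisfy $b_k<(b_i+b_j)/2$. So their maximum is attained at an index with $a_k\in\{0,1\}$. Hence $\xi_k=O(t^{a_k})$ for all $k$. For $\sigma\in\Sigma$ with pair $(i,j)$, we get

$$|z_\sigma|\le\sqrt{\xi_i\xi_j}+t=O(t^\sigma).$$

Since $z_0=O(1)$ and $d(Z,M)\le t$, Claim 1 follows.

Claim 2: $t^\sigma F_\sigma\in O(1)B(t)$ for $\sigma\in\Sigma\cup\{0\}$.

Write $w(\sigma):=\exp(N\sigma^2)t^\sigma$. For arbitrary $\theta_\sigma\in[\frac12,1]$, consider

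$$Z:=\sum_{\sigma\in\Sigma\cup\{0\}}\theta_\sigma w(\sigma)F_\sigma+w(1)\sum_{k:\,a_k=1}E_{kk}.$$

Divide the entry $(i,j)$ by $\sqrt{w(a_i)w(a_j)}$. The diagonal entries become at least $\frac12$. By (4.1), the other entries lie in $[0,1/(4r)]$. So $Z\succ0$ by diagonal dominance. Since $\|Z\|=O(1)$ and $d(Z,M)=O(t)$, a fixed positive multiple of $Z$ lies in $S(t)$. Varying one $\theta_\sigma$ and subtracting proves Claim 2.

The two claims and (2.2) yield (2.1). $\square$

EXAMPLE 4.1. For $\Sigma=\{\frac38,\frac12,\frac34\}$ with base $\{0,\frac12,\frac34,1\}$, the construction gives the system

$$\begin{pmatrix}w&0&x&y\\0&y&0&z\\x&0&z&0\\y&z&0&0\end{pmatrix}\succeq0.$$

Its solutions have $x=y=z=0$. For bounded matrices, a violation of size $t$ allows $x,y,z$ to be of order $t^{3/8},t^{1/2},t^{3/4}$, and no larger.

REMARK 4.1. Theorem 4.1 fails for general semialgebraic cones. The cone $\{(x,y,z):x,y\ge0,\ |z|^3\le xy^2\}$ and the plane $y=0$ have spectrum $\{\frac23\}$. This set is not $r$-mediated for any $r$.

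## 5. Hölder regularity and openness.

The spectrum controls the distance to $\operatorname{span}C$. To pass to $C$ itself we use amenability, in the manner of [12].

FACT 5.1 ([13, Theorem 1.1]). *For every face $F$ of a hyperbolicity cone $\Lambda$, there is $\kappa>0$ such that $d(x,F)\le\kappa\,d(x,\Lambda)$ for all $x\in\operatorname{span}F$.*

**Theorem 5.1.** *Let $\Lambda$ be the hyperbolicity cone of a polynomial of degree $r$. Let $M$ be a subspace, $C:=M\cap\Lambda$ and $\gamma:=\gamma(\Lambda,M)$. Then:*

(i) *The error bound* (1.1) *holds with exponent $\gamma$.*

(ii) *If $\gamma<1$, there are $c'>0$ and, for all small $t>0$, points $x^t\in M\cap B_X$ with*

$$d(x^t,\Lambda)\le t\quad\text{and}\quad d(x^t,\operatorname{span}C)\ge c't^\gamma.$$

(iii) *$\gamma\in\Gamma_r$. Every element of $\Gamma_r$ occurs for $\Lambda=\mathbf S^r_+$.*

*Proof.* (i): Choose $z\in\operatorname{ri}C$, and let $F$ be the face of $\Lambda$ with $z\in\operatorname{ri}F$. Then $C\subseteq F$, and $z+(\rho B_X\cap\operatorname{span}F)\subseteq F$ for some $\rho>0$. For $y\in\operatorname{span}C$, it follows that

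$$y+\rho^{-1}d(y,F)\,z\in F\cap M=C.$$

By Fact 5.1, there is $\kappa'$ with

$$d(y,C)\le\kappa'd(y,\Lambda),\qquad\forall y\in\operatorname{span}C. \tag{5.1}$$

Let $x\in M\cap B_X$ with $t:=d(x,\Lambda)>0$. The projection of $x$ onto $\Lambda$ lies in $S(t)\subseteq B(t)$. By Theorem 2.1, $d(x,\operatorname{span}C)\le t+ct^\gamma$. Applying (5.1) to the projection of $x$ onto $\operatorname{span}C$ gives $d(x,C)=O(t^\gamma)$.

(ii): Take a unit vector $h\in X_\gamma$. By (2.1), $c^{-1}t^\gamma h$ is the difference of two points of $S(t)$. One of them has distance at least $t^\gamma/(2c)$ from $X_0=\operatorname{span}C$. Let $x^t$ be its projection onto $M$, which moves it by at most $t=o(t^\gamma)$.

(iii): Combine Theorems 4.1 and 4.2. $\square$

**Corollary 5.1.** *Let $\Lambda$ be as above, and let $\mathcal A$ be an affine subspace that meets $\Lambda$. Put $\gamma:=\gamma(\Lambda,\operatorname{span}\mathcal A)\in\Gamma_r$. For every bounded set $S\subseteq\mathcal A$, there is $\kappa_S>0$ with*

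$$d(x,\mathcal A\cap\Lambda)\le\kappa_S\,d(x,\Lambda)^\gamma,\qquad\forall x\in S.$$

*If $\gamma<1$, no larger exponent is valid near any point of $\mathcal A\cap\Lambda$. The denominator of $\gamma$ is at most $2^{\min\{r-1,\dim\mathcal A\}}$.*

*Proof.* Let $M:=\operatorname{span}\mathcal A$. By homogeneity, (1.1) holds on every bounded subset of $M$.

If $0\in\mathcal A$, this is the required estimate. Optimality near $z\in\mathcal A\cap\Lambda$ follows from the points $z+\rho x^t$, where $\rho>0$ is small and fixed.

If $0\notin\mathcal A$, write $\mathcal A=\{x\in M:\ell(x)=1\}$ with $\ell$ linear. Let $y$ be the projection of $x\in S$ onto $C$. If $|\ell(y)-1|\le\frac12$, then $y/\ell(y)$ lies in $\mathcal A\cap\Lambda$ and is within $O(\|x-y\|)$ of $x$. Otherwise $\|x-y\|$ is bounded away from $0$, while $d(x,\mathcal A\cap\Lambda)$ is bounded on $S$. This proves the estimate. For optimality, use $(z+\rho x^t)/\ell(z+\rho x^t)$.

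In both cases $\dim M-\dim\operatorname{span}C\le\dim\mathcal A$. The last assertion now follows from (2.3) and Proposition 2.1(ii). $\square$

We can now state the open mapping theorem for our cones.

**Theorem 5.2.** *Let $K^\ominus=\Lambda$ be the hyperbolicity cone of a polynomial of degree $r$, and put $\gamma:=\gamma(\Lambda,\operatorname{ran}T^*)\in\Gamma_r$.*

(i) *If $\gamma=1$, then $T$ is open relative to $K$.*

(ii) *If $\gamma<1$, then $T(K)$ is not closed, and $\omega(R)\asymp R^{-\gamma/(1-\gamma)}$ as $R\to\infty$.*

*For $K=\mathbf S^r_+$, every $\gamma\in\Gamma_r$ arises from some $T$.*

*Proof.* Replacing $Y$ by $\operatorname{ran}T$, we may assume that $T^*$ is an isomorphism onto $M:=\operatorname{ran}T^*$. Let $L:=\operatorname{cl}T(K)$. Then $T^*(L^\ominus)=C$.

As in the proof of [4, Theorem 4.1], the support functions of $B_Y\cap L$ and $T(RB_X\cap K)$ are $d(\cdot,L^\ominus)$ and $R\,d(T^*\cdot,\Lambda)$. Both sets are compact and convex, so

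$$\omega(R)=\max_{v\in B_Y}\big(d(v,L^\ominus)-R\,d(T^*v,\Lambda)\big). \tag{5.2}$$

By Theorem 5.1(i), there is $c_1$ with

$$\omega(R)\le\sup_{t\ge0}\,(c_1t^\gamma-Rt).$$

If $\gamma=1$, this vanishes for $R\ge c_1$, which proves (i). If $\gamma<1$, it is $O(R^{-\gamma/(1-\gamma)})$.

For the lower bound, insert a fixed multiple of $(T^*)^{-1}x^t$ into (5.2). This gives $\omega(R)\ge c_2t^\gamma-c_3Rt$ for small $t$, with $c_2,c_3>0$. Now choose $t^{1-\gamma}=c_2/(2c_3R)$.

Suppose that $T(K)$ is closed. Then it contains the subspace $(L^\ominus)^\perp$. Take an orthonormal basis $(b_i)$ of this subspace, and write $\pm b_i=Tk_i^\pm$ with $k_i^\pm\in K$. For $v\in Y$,

$$\pm\langle b_i,v\rangle=\langle k_i^\pm,T^*v\rangle\le\|k_i^\pm\|\,d(T^*v,\Lambda).$$

Hence $d(x,\operatorname{span}C)=O(d(x,\Lambda))$ on $M$. By Theorem 5.1(ii), this forces $\gamma=1$, and (ii) is proved.

For the last assertion, let $T$ be the orthogonal projection onto a subspace from Theorem 4.2. Replacing $\Lambda$ by $-\Lambda$ does not change the spectrum. $\square$

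REMARK 5.1. Under our standing assumptions, $\omega$ therefore either vanishes eventually or has exact order $R^{-\theta}$, where $\theta$ is rational and

$$\frac1{2^{r-1}-1}\le\theta\le1.$$

For $K=\mathbf S^4_+$, the possible values of $\theta$ are $1,\frac35,\frac12,\frac13,\frac15,\frac17$. For the semidefinite cone, Pataki's closedness criterion [15] decides which alternative holds.

## 6. An application: the central path.

In this section,

$$\mathcal A \text{ is an affine subspace that meets } \operatorname{int}\Lambda,$$

and $f$ is a linear function whose set of minimizers over $\mathcal A\cap\Lambda$ is nonempty and bounded. For $\mu>0$, the function $f-\mu\log p$ then has a unique minimizer $x(\mu)$ over $\mathcal A\cap\operatorname{int}\Lambda$. Indeed, its sublevel sets are compact. It is also strictly convex there, because the feasible set contains no line and the second derivative of $-\log p$ at $y$ in direction $h$ is the sum of the squared eigenvalues of $h$ with respect to $y$; see [8].

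For semidefinite programs, the central path $x(\mu)$ is analytic at $0$ under strict complementarity [9]. Without this condition, Basu and Mohammad-Nezhad [2] showed that it is analytic in $\mu^{1/q}$ for some $q\le2^{O(m^2+r^2m+r^4)}$, where $m$ is the number of constraints. We obtain the optimal bound in terms of $r$, for all hyperbolic programs. We need a version of Sylvester's criterion.

**Lemma 6.1.** *Let $g$ be hyperbolic and isobaric, and let $g^{(k)}$ be the polynomials of a chain for $g$. Then $x\in\operatorname{int}\Lambda(g)$ if and only if $g^{(k)}(x)>0$ for all $k\ge0$.*

*Proof.* Necessity follows from Fact 3.1(iv). For sufficiency we use induction on the degree, degrees $0$ and $1$ being clear. Let $u$ be the first vector of the chain. By induction, $x\in\operatorname{int}\Lambda(\partial_ug)$.

Apply Fact 3.2 to $u,x,e$, and diagonalize the matrix of $x$. Let its eigenvalues be $\lambda_1\le\lambda_2\le\cdots$. Then

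$$\partial_ug(se-x)=g(e)\sum_iU_{ii}\prod_{j\ne i}(s-\lambda_j),\qquad U_{ii}\ge0.$$

The values of this polynomial at $\lambda_1$ and $\lambda_2$ have a nonpositive product, so it has a zero in $[\lambda_1,\lambda_2]$. All its zeros are positive, so $\lambda_2>0$. Now $g(x)>0$ gives $\lambda_1>0$. $\square$

**Theorem 6.1.** *Let $r\ge2$. Under the assumptions of this section, there is a positive integer $q\le2^{r-2}$ such that $s\mapsto x(s^q)$ extends analytically to a neighborhood of $0$.*

*Proof.* Let $z$ minimize $f$ over $\mathcal A\cap\Lambda$. If $z\in-\Lambda$, then $p$ is invariant under translation by $z$. Homogeneity gives $x(\mu)=z+\mu(x(1)-z)$, and we are done.

So assume $z\notin-\Lambda$. Then $0\notin\mathcal A$, since otherwise the solution set would be a bounded cone and $z$ would be $0$. Restricting $p$, we may assume that $X=\operatorname{span}\mathcal A$. Then $\mathcal A=\{\ell=1\}$ with $\ell$ linear. After subtracting a multiple of $\ell$ from $f$, we have $f(z)=0$. For $x\in\Lambda$ and small $\varepsilon>0$, a positive multiple of $z+\varepsilon x$ is feasible. Hence $f\ge0$ on $\Lambda$.

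Put $M:=\ker f$ and $C:=M\cap\Lambda$. Let $x\in C$ satisfy $\ell(x)\le0$. Then $x-\ell(x)z$ is a recession direction of the solution set, so $x=\ell(x)z$. As $z\notin-\Lambda$, this forces $x=0$. Thus $\ell>0$ on $C\setminus\{0\}$.

Take the grading of Theorem 2.1, and take $\bar p,\bar\Lambda,(t_k)$ from Lemma 4.1. Since $f$ vanishes on $X_\alpha$ for $\alpha<1$, we have $f\circ D_t=tf$. Put $\bar\ell(x):=\ell(x_0)$.

Claim 1: The function $f-\log\bar p$ has a unique minimizer $\xi^*$ over $\{\bar\ell=1\}\cap\operatorname{int}\bar\Lambda$, and its Hessian is positive definite.

For $x\in\operatorname{int}\bar\Lambda$, Lemma 4.1(i) gives $f(x)\ge0$ and $x_0=\lim D_{t_k}x\in C$. Both conclusions extend to $\bar\Lambda$ by continuity. So $f$ and $\bar\ell$ are nonnegative on $\bar\Lambda$. If both vanish at $x\in\bar\Lambda$, then $x\in M$ and $x_0=0$, whence $x=0$ by Lemma 4.1(ii). Therefore $f+\bar\ell\ge c_1\|\cdot\|$ on $\bar\Lambda$ for some $c_1>0$.

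In particular, $\bar\Lambda$ contains no line, which makes the Hessian positive definite. The slice is nonempty because $\bar\ell$ is nonnegative on $\bar\Lambda$ and $\bar\ell(z)=1$. On the slice, the sublevel sets of $f-\log\bar p$ are compact. This proves Claim 1.

Let $q$ be the least common denominator of $A(\bar p)$. If the spectrum is empty, then $q=1$. Otherwise Theorem 4.1 and Proposition 2.1(i) give $q\le2^{r-2}$. In either case all weights are multiples of $1/(2q)$. So

$$\Delta_sx:=\sum_\alpha s^{2q\alpha}x_\alpha$$

is a polynomial in $s\in\mathbf R$. Put $J:=\Delta_{-1}$.

Claim 2: $J\xi^*=\xi^*$.

The last polynomial of a chain for $\bar p$ is a nonzero constant and has weight $0$. So the weight of each polynomial of the chain, including the weight $\tau$ of $\bar p$, is a sum of elements of $A(\bar p)$. It is therefore a multiple of $1/q$, and each of these polynomials is $J$-invariant. By Lemma 6.1, $\operatorname{int}\bar\Lambda$ is $J$-invariant. So are $f$ and $\bar\ell$. Claim 2 follows from the uniqueness of $\xi^*$.

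Write $p\circ\Delta_s=s^{2q\tau}\pi_s$. Here $\pi_s$ depends polynomially on $s$, and $\pi_0=\bar p$. Consider the Lagrange equations of the problem

$$\text{minimize } f(\xi)-\log\pi_s(\xi)\quad\text{subject to}\quad\ell(\Delta_s\xi)=1. \tag{6.1}$$

By Claim 1, their Jacobian is nonsingular at $s=0$, $\xi=\xi^*$. The analytic implicit function theorem gives a locally unique analytic solution $\xi(s)$ with $\xi(0)=\xi^*$.

For small $s>0$, the curve $\Delta_s\xi(s)$ avoids $\{p=0\}$. By Lemma 4.1(i) it meets $\operatorname{int}\Lambda$, so it stays there. The substitution $x=\Delta_s\xi$ turns the Lagrange equations of (6.1) into the optimality conditions for $x(\mu)$ with $\mu=s^{2q}$. By convexity,

$$x(s^{2q})=\Delta_s\xi(s)\quad\text{for small } s>0.$$

Finally, (6.1) is invariant under $(s,\xi)\mapsto(-s,J\xi)$, because $2q\tau$ is even. Claim 2 and local uniqueness give $\xi(-s)=J\xi(s)$. Thus $\Delta_s\xi(s)$ is an even analytic function of $s$. It is therefore an analytic function of $s^2=\mu^{1/q}$. $\square$

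EXAMPLE 6.1. Let $r\ge2$. Consider the symmetric $r\times r$ matrix $Z(y)$ with

$$Z_{11}=1,\qquad Z_{kk}=y_k\ \ (2\le k\le r),\qquad Z_{1,k+1}=Z_{k+1,1}=y_k\ \ (2\le k<r),$$

and all other entries zero. This is a variant of the example in [19]. The problem of minimizing $y_r$ subject to $Z(y)\succeq0$ is strictly feasible, and its only solution is $y=0$. For positive $y_k$,

$$\det Z(y)=y_2\cdots y_r\Big(1-\sum_{k=2}^{r-1}\frac{y_k^2}{y_{k+1}}\Big).$$

The substitution $y_k=\mu^{2^{k-r}}\eta_k$ makes $y_r/\mu-\log\det Z(y)$ independent of $\mu$, up to an additive constant. So the central path satisfies $y_2(\mu)=\eta_2\,\mu^{1/2^{r-2}}$ with a constant $\eta_2>0$. Hence the bound in Theorem 6.1 is attained.
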